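# A Matrix Index for the Nonlinearity of Optimal Decision Rules in the E Model of Chance-Constrained Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $n$-period E model with conditional chance constraints and a fixed block-triangular matrix is considered. Charnes and Kirby asserted that its optimal decisions are piecewise linear in the current fractile points and the earlier decisions. Walkup and Wets showed that this can fail with three periods.

Here an integer $\kappa_j$ is computed from the matrix for each period $j$. Whenever the backward recursion is well posed, almost every history admits an optimal rule that is, on each of finitely many pieces, a linear map plus a function of $\kappa_j$ linear forms. For every matrix there is a distribution for which fewer forms do not suffice. Piecewise linearity therefore holds for all such distributions exactly when $\kappa_j=0$.

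If the later periods have complete recourse, the same integer governs approximation on bounded sets. A rule that selects among a fixed number of piecewise linear tables attains accuracy $\varepsilon$ with $O(\varepsilon^{-\kappa_j/2})$ cells, and for each such matrix this order is necessary in the worst case.

## 1. INTRODUCTION

This paper concerns the form of the optimal decision rules for the problem

maximize

$$E(c_1^TX_1+\dots+c_n^TX_n)$$

subject to

$$A_{j1}X_1+\dots+A_{jj}X_j\le q_j,\qquad X_j\ge0,\qquad j=1,\dots,n. \tag{1}$$

The $m_j\times n_i$ blocks $A_{ji}$ are constant and together form the matrix $A$. The decision $X_j$ may depend on the history $\omega_j=(b_i,c_i)_{i<j}$. The vector $q_j=\bar F_j^{-1}(1-\bar\alpha_j)$ consists of fractile points, assumed finite, of the conditional distribution of $b_j$ given $\omega_j$. The constraints are to hold almost surely.

Charnes and Kirby [1] reduced their chance-constrained model to problem 1. Their Theorem 2 states that the optimal $X_j$ is piecewise linear in $q_j,X_1,\dots,X_{j-1}$. Its proof optimizes separately at each sample point, which presupposes knowledge of the future, and the statement is false in general [2]. It is therefore natural to ask how much of it is true for a given matrix.

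The answer is expressed by two integers $\kappa_j\le\kappa_j^+$, obtained from $A$ by linear algebra. They are equal when the periods after $j$ have complete recourse. Under the existence conditions of Section 4, and with arbitrary dependence among the random variables, the following results are obtained.

(a) On each of finitely many pieces, an optimal rule is linear apart from a function of $\kappa_j$ linear forms. The linear parts and the forms come from a finite list fixed by $A$ (Theorem 1).

(b) On bounded sets, a feasible rule of accuracy $\varepsilon$ can be assembled from a fixed number of piecewise linear tables with $O(\varepsilon^{-\kappa_j^+/2})$ cells (Theorem 2).

(c) For every matrix, the number $\kappa_j$ in (a) cannot be lowered, and the number of cells in (b) cannot be of smaller order than $\varepsilon^{-\kappa_j/2}$ (Theorem 3).

As in the argument of [1], a rule is required to respond to all consistent values of the earlier decisions and the current fractile points. Its nonlinear parts and intercepts may depend on the history. In (b) and (c) the cells of the separate tables are counted, not those of their common refinement.

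## 2. AN EXAMPLE: DISTRIBUTION TO SEVERAL DEPOTS

Suppose that stocks $s_1,\dots,s_r$ are placed at $r\ge2$ depots in the first period. In the second period further amounts $u_k\ge0$ are shipped, subject to a supply limit. In the third, emergency purchases $w_k\ge0$ bring each depot up to the required fractile of demand. The constraints of the last two periods are

$$\sum_k u_k\le q,\qquad -(s_k+u_k+w_k)\le q'_k,\quad k=1,\dots,r. \tag{2}$$

The $q'_k$ are still random when the shipments are chosen. When supply is short, the depots that receive shipments are brought to equal expected marginal cost, and this condition is generally nonlinear. However, the levels to which they are brought depend on a single quantity, namely $q$ plus their combined stocks. Thus a rule with $r+1$ arguments is nonlinear in only one direction on each piece. The index $\kappa_j$ counts such directions for an arbitrary matrix.

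## 3. EARLIER WORK ON MULTIPERIOD DECISION RULES

Walkup and Wets [2] proved that two-stage problems with random right-hand sides have continuous piecewise linear optimal rules, and they gave a three-stage counterexample. Eisner, Kaplan, and Soden [3] examined the meaning of feasibility in the E model. Garstka and Wets [4] surveyed the positive and negative results.

Later positive results restrict either the model or the distribution. The base-stock theorem of Clark and Scarf [5] is of the first kind. Of the second kind is the theorem of Forcier, Gaubert, and Leclère [6]: for independent stages, finitely supported constraint data, and general cost distributions, the value functions are polyhedral.

Piecewise linear rules are also used as approximations [7, 8], and can be constructed by parametric convex programming [9]. The general bound for polyhedral approximation of a convex function of $r$ variables is of order $\varepsilon^{-r/2}$ pieces [10]. When the future depends on $r\ge1$ linear forms of the decisions, the exponent obtained below is at most $(r-1)/2$. For problem 2 it is $1/2$ for every $r\ge2$.

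The closest result in spirit is that of Leclère [11], who characterizes the two-stage robust programs for which affine rules are exact for all uncertainty sets and right-hand sides. The question here concerns expected values and any number of periods, and the extent of the failure is determined as well.

Several known devices enter the proofs. These are Rockafellar's theorem on elementary vectors [12], Hoffman's error bound [13], the exchange of conformal directions [14–16], Dudley's net of supporting planes [10], and Seidel's recursion on constraints [17]. Lemma 2 belongs to the family of preservation theorems for supermodularity, for which see [18].

## 4. THE RECURSION FOR THE $n$-PERIOD MODEL

It is convenient to minimize the negative of the objective. Put $V_{n+1}=0$ and

$$W_j(x_1,\dots,x_j)=E\left[-c_j^Tx_j+V_{j+1}(x_1,\dots,x_j)\mid\omega_j\right].$$

Regular conditional distributions are used. The expectation is $+\infty$ if the integrand is $+\infty$ with positive probability.

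Write $s=(x_1,\dots,x_{j-1})$, $u=x_j$, $p=(s,q)$, and $z=(p,u)$. At a given history, the problem of period $j$ is to choose $u$ so as to

minimize

$$W_j(s,u)$$

subject to

$$\sum_{i\le j}A_{ji}x_i\le q,\qquad u\ge0. \tag{3}$$

Its infimum at $q=q_j$ is $V_j(s)$. A point $z$ is *feasible* if it satisfies these constraints and $W_j$ is finite there. The parameter $p$ is then *consistent*. The *loss* of a feasible point is the excess of $W_j$ over the infimum.

The distribution is called *regular* if the $c_j$ are integrable and, for each $j$ and almost every history,

(a) the integrand defining $W_j$ is conditionally integrable for at least one $(x_1,\dots,x_j)$;

(b) problem 3 has a feasible optimal solution for at least one $p$.

These are only existence conditions. For example, suppose that the $q_j$ and $c_j$ are square integrable and that problem 1 has a square-integrable feasible solution. Regularity follows if every cone $\{u\ge0:A_{jj}u\le0\}$ is trivial, or if all components of the $c_j$ are negative. The feasible solution supplies an integrable upper bound, and either hypothesis supplies a lower bound and compact level sets.

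An *optimal rule* assigns an optimal $u(p)$ to every consistent $p$.

**Definition.** A rule has *order at most $k$* if its domain is a finite union of Borel sets, called pieces, on each of which

$$u(p)=Mp+\varphi(Lp).$$

Here $M$ and $L$ are matrices, $L$ has rank at most $k$, and $\varphi$ is any function.

A piecewise linear rule has order zero. Throughout, $|\cdot|$ denotes the maximum norm, and $C$ denotes constants that depend only on $A$.

## 5. THE INDEX OF THE MATRIX

Let $H$ and $S$ be finite lists of linear forms in $(s,u)$. A *circuit* is a nontrivial relation $\sum_\ell\gamma_\ell\,\ell(0,u)\equiv0$ among members of the two lists, with minimal support. It determines a form

$$f(s)=\sum_\ell\gamma_\ell\,\ell(s,u)$$

in $s$ alone. Take one circuit for each support. If it involves only members of $H$, with coefficients of one sign, make the coefficients positive and put $f$ in a list $H'$. Otherwise put $f$ in a list $S'$. Zero forms are discarded. The pair $(H',S')$ is said to arise from $(H,S)$ by *eliminating $u$*.

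Let $G_j$ consist of the components of $\sum_{i\le j}A_{ji}x_i$ and of $-x_j$. The latter are called sign rows. Starting from $H_n=S_n=\emptyset$, obtain $(H_{j-1},S_{j-1})$ from $(G_j\cup H_j,S_j)$ by eliminating $x_j$. It will be seen that $H_j$ describes the constraints induced by later periods, while $S_j$ describes the directions in which $W_j$ can bend.

Fix $j$ and regard all these forms as forms in $z$, the matrix rows being read as the components of $\sum_i A_{ji}x_i-q$. The members of $G_j\cup H_j$ are called *bounds*. A set $I$ of bounds is *independent* if their $u$-parts are linearly independent. A vector is *vertical* if its $p$-part is zero. For independent $I$, possibly empty, put

$$Z_I=\{z:a(z)=0\text{ for all }a\in I\},\qquad U_I=\{z\in Z_I:z\text{ is vertical}\}.$$

A form in $S_j$ is *movable* if it does not vanish identically on $U_I$. Let $N_I$ be the subspace of $Z_I$ on which all movable forms vanish.

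**Definition.** The *index* of period $j$ is $\kappa_j=\max_I\kappa(I)$, where

$$\kappa(I)=\dim Z_I-\dim(N_I+U_I).$$

Equivalently, $\kappa(I)$ is the rank of the movable forms on $Z_I$ minus their rank on $U_I$. The number $\kappa_j^+$ is defined in the same way, with the movable forms taken from $S_j\cup H_j$.

For each $I$ fix a decomposition

$$Z_I=Y_I\oplus N'_I\oplus U_I,\qquad N'_I\subset N_I,\qquad\dim Y_I=\kappa(I). \tag{4}$$

Since $I$ is independent, every $p$ is the $p$-part of exactly one vector $y(p)+e(p)$ with $y(p)\in Y_I$ and $e(p)\in N'_I$. Both maps are linear.

Let $r_j$ be the rank of the block $(A_{ik})_{i>j,\,k\le j}$. Each form in $H_j\cup S_j$ is a combination of later rows in which the later variables cancel, so it lies in the row space of this block. If there is any movable form, the rank on $U_I$ is at least one. Hence

$$\kappa_j\le\kappa_j^+\le\max(r_j-1,0). \tag{5}$$

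Period $i$ has *complete recourse* if $A_{ii}u<0$ for some $u\ge0$. One may then take $u>0$, so no circuit of $G_i$ has coefficients of one sign. If all periods after $j$ have complete recourse, backward induction gives $H_j=\emptyset$, and therefore $\kappa_j^+=\kappa_j$.

Two standard facts will be needed.

**Lemma 1.** Let $\beta_\ell$ be finitely many linear forms in $u$.

(i) Let $J_\ell$ be nonempty real intervals. There is a $u$ with $\beta_\ell(u)\in J_\ell$ for all $\ell$ if and only if $0\in\sum\gamma_\ell J_\ell$ for every relation $\sum\gamma_\ell\beta_\ell=0$ of minimal support [12, Theorem 22.6].

(ii) The distance from a point to a nonempty polyhedron $\{u:\beta_\ell(u)\le\theta_\ell\text{ for all }\ell\}$ is at most a constant times the sum of the violations at that point. The constant depends only on the forms [13].

## 6. CONSISTENCY AND THE COST OF THE REMAINING PERIODS

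Vectors $d,d'$ are *$S$-conformal* if $v(d)v(d')\ge0$ for every $v\in S$.

A function $W$ is of *type $(H,S)$* if it has the following two properties. First, it is finite, convex, and Lipschitz on a nonempty polyhedron $D=\{x:a(x)\le\theta_a,\ a\in H\}$, and is $+\infty$ elsewhere. Second,

$$W(x+d)+W(x+d')\le W(x)+W(x+d+d') \tag{6}$$

whenever $d,d'$ are $S$-conformal and the four points lie in $D$. Linear functions satisfy (6), and so does any convex function of a single form in $S$.

**Lemma 2.** Let $W(s,u)$ be of type $(H,S)$, and let $V(s)=\inf_uW(s,u)$ be finite somewhere. Then $V$ is of the type $(H',S')$ obtained by eliminating $u$. Its Lipschitz constant is at most that of $W$ times a factor depending only on the forms.

**Proof.** By Lemma 1(i), the projection of $D$ is defined by the inequalities $f(s)\le\sum\gamma_a\theta_a$, $f\in H'$. By Lemma 1(ii), every point of $D$ over $s$ is within a constant times $|s-s'|$ of a point of $D$ over any other $s'$ in the projection. Thus $V$ is finite and Lipschitz on the projection. It is clearly convex.

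Let $d,d'$ be $S'$-conformal, with $s$, $s+d$, $s+d'$, and $s+d+d'$ in the projection. Take any $x^0,x^1\in D$ over the first and last of these points, and put $w=x^1-x^0$. For $v\in S$ let $J_v$ be the closed interval between $0$ and $v(w)$. For $a\in H$ let

$$J_a=[a(x^1)-\theta_a,\ \theta_a-a(x^0)].$$

Every $J_\ell$ contains both $0$ and $\ell(w)$. A vector $\tilde d$ over $d$ is sought with $\ell(\tilde d)\in J_\ell$ for all $\ell$. By Lemma 1(i) it exists if $f(d)\in\sum\gamma_\ell J_\ell$ for every circuit.

If $f$ is zero or belongs to $S'$, then $f(d)$ lies between $0$ and $f(d+d')=\sum\gamma_\ell\ell(w)$. Both of these numbers belong to the sum of intervals.

If $f\in H'$, put $\theta=\sum\gamma_a\theta_a$. The sum of intervals is then $[f(s+d+d')-\theta,\ \theta-f(s)]$. It contains $f(d)$ because $f(s+d')\le\theta$ and $f(s+d)\le\theta$.

Thus $\tilde d$ exists. The points $x^0+\tilde d$ and $x^1-\tilde d$ lie in $D$, and the vectors $\tilde d$ and $w-\tilde d$ are $S$-conformal. Consequently $V(s+d)+V(s+d')\le W(x^0)+W(x^1)$. Taking the infimum over $x^0$ and $x^1$ completes the proof. ∎

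Put $\Gamma_j=E[\,\sum_{i\ge j}|c_i|\mid\omega_j]$.

**Lemma 3.** For a regular distribution and almost every history, $W_j$ is of type $(H_j,S_j)$. Where finite, it agrees with a function $\tilde W_j$ of type $(\emptyset,S_j\cup H_j)$ whose Lipschitz constant is at most $C\Gamma_j$.

**Proof.** The function $W_n$ is linear. Assume the assertion for some $j\ge2$. Condition (b) and Lemma 1(ii) show that problem 3 has a finite value at every consistent $p$. Condition (a) for period $j-1$ shows that $V_j$ is almost surely finite somewhere. By Lemma 2, $V_j$ is of type $(H_{j-1},S_{j-1})$.

Write the conditions for feasibility at $q=q_j$ as $a(s,u)\le\theta_a$, $a\in G_j\cup H_j$, and put

$$\tilde V_j(s)=\inf_u\Big\{\tilde W_j(s,u)+\Lambda\sum_a\big(a(s,u)-\theta_a\big)^+\Big\}.$$

Take $\Lambda=C\Gamma_j$ with $C$ large. By Lemma 1(ii), $\tilde V_j=V_j$ wherever $V_j$ is finite. The expression in braces is of type $(\emptyset,G_j\cup H_j\cup S_j)$, and the circuits are the same as before. Hence $\tilde V_j$ is of type $(\emptyset,S_{j-1}\cup H_{j-1})$, with constant $C\Gamma_j$. It is measurable in the history, since the infimum may be taken over rational $u$. The thresholds $\sum\gamma_a\theta_a$ of $V_j$ are measurable as well.

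Now add the linear cost of period $j-1$ and take conditional expectations. By condition (a), $\tilde V_j$ is integrable at one point, and by its Lipschitz bound it is integrable at all points. This gives $\tilde W_{j-1}$. The domain of $W_{j-1}$ is obtained by replacing each threshold of $V_j$ by its conditional essential infimum, and the two functions agree there. Convexity, inequality (6), and the Lipschitz bound pass to the expectation. ∎

## 7. THE ORDER OF THE OPTIMAL RULES

### Theorem 1

For every matrix $A$, every regular distribution, and almost every history, problem 3 has a continuous optimal rule of order at most $\kappa_j$. The number of pieces is bounded in terms of $A$, and the matrices $M$ and $L$ come from a finite list determined by $A$.

**Proof.** Write $W=W_j$. By Lemma 3 the feasible set has the form $\{z:a(z)\le\theta_a\text{ for all bounds }a\}$.

For a vector $w$, let $K(w)$ be the closed cone of all $d$ such that $\ell(d)$ is zero or has the sign of $\ell(w)$, for each $\ell\in G_j\cup H_j\cup S_j$. If $z,z'$ are feasible and $g\in K(z'-z)$, then for small $t>0$

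$$z+tg\text{ and }z'-tg\text{ are feasible},\qquad W(z+tg)+W(z'-tg)\le W(z)+W(z'). \tag{7}$$

There are only finitely many cones $K(w)$. By compactness of their unit spheres there is a constant $C_0$ such that

$$|z'-z|\le C_0|p'-p| \tag{8}$$

whenever $K(z'-z)$ contains no nonzero vertical vector.

*Existence.* By condition (b), some $z=(p,u)$ is optimal. Let $p'$ be consistent and let $\rho$ be large. Among the minimizers of $W$ over the feasible points $(p',u')$ with $\|u'-u\|_1\le\rho$, choose $z'$ with $\|u'-u\|_1$ least.

Suppose that $K(z'-z)$ contained a nonzero vertical $g$. By (7) and the optimality of $z$, the point $z'-tg$ would be at least as good as $z'$. It would also be nearer to $z$, since the sign rows are among the forms defining the cone. This is impossible, so (8) holds for every large $\rho$. The infimum at $p'$ is therefore an infimum over a compact set, and it is attained.

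*Selection.* For each $p$ select the optimal $u$ for which $(\sum_ku_k,u_1,u_2,\dots)$ is lexicographically least. This is possible because $u\ge0$.

For two selected points, (7) cannot hold with a nonzero vertical $g$. Otherwise both displaced points would be optimal, and one of them would precede the point selected. It follows that (8) holds for all selected points, so the rule is continuous.

*Order.* Divide the parameters into pieces according to the set of bounds that are tight at the selected point. By continuity these are Borel sets. For a given piece, let $I$ be a maximal independent subset of the tight bounds. All the tight bounds vanish on $U_I$.

Let $p,p'$ belong to this piece and satisfy $y(p)=y(p')$. The selected points satisfy $z'-z\in Z_I$, so by (4)

$$z'-z=e(p'-p)+g,\qquad g\in U_I.$$

Each $v\in S_j$ vanishes on at least one of the two summands. Thus $tg$ and $z'-z-tg$ are $S_j$-conformal for $0\le t\le1$. Small displacements along $\pm g$ preserve feasibility, since they leave the tight bounds unchanged. Hence (7) holds, and so $g=0$.

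It follows that, on the piece, $u(p)$ minus the $u$-part of $e(p)$ is a function of $y(p)$ alone. The map $y$ has rank $\kappa(I)\le\kappa_j$. ∎

**Corollary 1.** If $\kappa_j=0$, the rule of Theorem 1 is continuous and piecewise linear, with finitely many polyhedral pieces.

**Proof.** At each point the rule agrees with one of finitely many affine maps. Divide the polyhedron of consistent parameters according to the signs of all coordinates of the differences of these maps. Each part is convex, and on it any two of the maps agree everywhere or nowhere. By continuity and connectedness, one map serves throughout the part. ∎

## 8. PIECEWISE LINEAR RULES OF PRESCRIBED ACCURACY

A *table* is a map $p\mapsto u$ on a cube that is affine on each cell of a finite partition of the cube. The cells are convex sets defined by finitely many weak or strict linear inequalities.

The first lemma shows that inequality (6) allows a level set to be replaced by a polyhedron with a bounded number of facets.

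**Lemma 4.** Let $S$ be a finite set of forms spanning the dual of $\mathbb R^k$, $k\ge1$. There is a finite set of forms $S^*$, depending only on $S$, with the following property.

Let $\Psi:\mathbb R^k\to[0,\infty]$ be closed and convex, and let it satisfy (6) for all $x$ and all $S$-conformal $d,d'$. If $T=\{\Psi\le\varepsilon\}$ is nonempty, then $\Psi\le k\varepsilon$ on the polyhedron

$$P=\{x:\tau(x)\le\sup\nolimits_T\tau\ \text{ for all }\tau\in S^*\}\supset T.$$

**Proof.** The hyperplanes $v=0$, $v\in S$, divide $\mathbb R^k$ into pointed cones. Choose a generator $g$ for each of their extreme rays. The hyperplanes $\{\sigma:\sigma(g)=0\}$ in turn divide the dual space into pointed cones. Let $S^*$ consist of generators of the extreme rays of these latter cones.

For $\delta>0$ put $\Psi_\delta=\Psi+\delta\sum_{v\in S}v^2$. This function satisfies (6) and is strongly convex. Its conjugate $\Psi_\delta^*$ is therefore finite and continuously differentiable. The gradient $x(\rho)$ of the conjugate is the unique maximizer of $\rho-\Psi_\delta$.

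Let $\sigma,\tau$ belong to the same cone of the dual space. Put $x=x(\rho)$ and $x'=x(\rho+\sigma)$. Write $x'-x$ as a sum of nonzero vectors on extreme rays of a cone containing it. For each summand $g$, inequality (6) and uniqueness give

$$0\ge[\Psi_\delta(x+g)-\Psi_\delta(x)]+[\Psi_\delta(x'-g)-\Psi_\delta(x')]>\rho(g)-(\rho+\sigma)(g).$$

Thus $\sigma(g)>0$, and hence $\tau(g)\ge0$. Summation gives $\tau(x(\rho+\sigma))\ge\tau(x(\rho))$.

Put $\rho=t\tau$ and integrate over $0\le t\le1$. Since $\Psi_\delta^*(0)\le0$, the result implies

$$\Psi_\delta^*(\sigma+\tau)\ge\Psi_\delta^*(\sigma)+\Psi_\delta^*(\tau).$$

As $\delta$ decreases to zero, $\Psi_\delta^*$ increases to $\Psi^*$. Hence $\Psi^*$ satisfies the same inequality.

By Carathéodory's theorem, any $\sigma$ is a sum $\tau_1+\dots+\tau_k$ of nonnegative multiples of members of $S^*$ lying in one cone. For $x\in P$,

$$\Psi^*(\sigma)\ge\sum_i\Psi^*(\tau_i)\ge\sum_i(\sup\nolimits_T\tau_i-\varepsilon)\ge\sigma(x)-k\varepsilon.$$

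Therefore $\Psi(x)=\sup_\sigma[\sigma(x)-\Psi^*(\sigma)]\le k\varepsilon$. ∎

Now fix a history at which Lemma 3 holds, and write $\tilde W=\tilde W_j$ and $\Gamma=\Gamma_j$.

**Lemma 5.** Let $J$ be an independent set of bounds, and put $F=\{z:a(z)=\theta_a,\ a\in J\}$. Let $R>0$ and $0<\varepsilon\le1$. There is a table $T$ on $\{|p|\le R\}$, with $|T|\le CR$ and at most $C\varepsilon^{-\kappa_j^+/2}$ cells, such that every $z=(p,u)\in F$ with $|z|\le R$ satisfies

$$(p,T(p))\in F,\qquad\tilde W(p,T(p))\le\tilde W(z)+C\varepsilon\Gamma R.$$

The slopes of $T$ come from a finite list determined by $A$.

**Proof.** If $F$ has no point of norm at most $R$, take $T=0$. Otherwise fix such a point $z^0$. Use decomposition (4) for $J$, with the movable forms taken from $S_j\cup H_j$.

The points of $F$ over $p$ are $z^0+y+e+g$, where $y=y(p-p^0)$, $e=e(p-p^0)$, and $g\in U_J$. If $U_J=0$ or $\Gamma=0$, take $g=0$. In the remaining case rescale so that $R=\Gamma=1$.

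For $|p|\le1$ one has $|y|,|e|\le C$. For $|z|\le1$ the vector $g$ lies in a fixed cube $Q$ in coordinates on $U_J$.

Every form in $S_j\cup H_j$ vanishes on $e$ or on $g$. Inequality (6) therefore applies both to $(e,g)$ and to $(-e,g)$. It shows that

$$\tilde W(z^0+y+e+g)-\tilde W(z^0+y+g)$$

does not depend on $g$. It is thus enough to find a nearly minimizing $g$ in

$$\psi(y)=\min_{g\in Q}\tilde W(z^0+y+g).$$

The function $\psi$ is convex and $C$-Lipschitz on a space of dimension at most $\kappa_j^+$.

Choose a subgradient $\sigma(y)$ at each $y$ with $|y|\le C$. Take a maximal set of these points $y_i$ for which the vectors $y_i+\sigma(y_i)$ are at Euclidean distance at least $\sqrt\varepsilon$ from one another. There are at most $C\varepsilon^{-\kappa_j^+/2}$ of them. Let $t_i$ be the corresponding affine support of $\psi$ at $y_i$. By maximality, for each such $y$ some $i$ satisfies

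$$\psi(y)-t_i(y)\le\langle\sigma(y)-\sigma(y_i),\,y-y_i\rangle\le\tfrac14\|y+\sigma(y)-y_i-\sigma(y_i)\|_2^2\le\varepsilon.$$

Partition the parameters according to the first index that maximizes $t_i(y)$. The parts are convex, and $\psi-t_i\le\varepsilon$ on the $i$th part.

Apply Lemma 4 to the function equal to $\tilde W(z^0+y+g)-t_i(y)$ for $g\in Q$ and to $+\infty$ otherwise. It is nonnegative, and it satisfies (6) for the forms of $S_j\cup H_j$ together with the coordinates of $(y,g)$. The lemma gives a polyhedron $P_i$ whose normals come from a fixed finite set. On $P_i$,

$$g\in Q,\qquad\tilde W(z^0+y+g)\le\psi(y)+C\varepsilon.$$

Over each $y$ of the $i$th part, the section of $P_i$ is nonempty and bounded, so it has a vertex. There are at most $C$ basic solutions, and each is affine in $y$ with one of finitely many slopes. Subdivide the part according to the signs of their slacks. This gives at most $C$ convex cells, on each of which one basic solution is feasible throughout. Use that solution for $g$. ∎

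### Theorem 2

Let the distribution be regular, and let $R>0$ and $0<\varepsilon\le1$. At almost every history there is a piecewise linear rule with the following properties.

(i) Its value is selected, by linear tests, from the values of at most $C$ tables. The tables have at most $C\varepsilon^{-\kappa_j^+/2}$ cells in all, and their slopes come from a finite list determined by $A$.

(ii) It is feasible and has loss at most $\varepsilon\Gamma_jR$ at every $p$ for which problem 3 has an optimal point $z$ with $|z|\le R$.

**Proof.** Let $J$ and $I$ be disjoint sets of bounds, with $J$ independent. Call $z$ *admissible for $(J,I)$* if the bounds in $J$ are tight and those in $I$ are satisfied.

For every $R$, a map $z(p)=(p,u(p))$ on $\{|p|\le R\}$ will be constructed from at most $2^{\#I}$ tables of Lemma 5, with $|z(p)|\le CR$. It will have the following property: if $z'$ is an admissible point over $p$ with $|z'|\le R$, then $z(p)$ is admissible and

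$$\tilde W(z(p))\le\tilde W(z')+C\varepsilon\Gamma R. \tag{9}$$

The construction is by induction on the size of $I$. For empty $I$ it is Lemma 5.

Suppose that a bound $a$ is to be added to $I$. Let $z_1$ be the map for $(J,I,R)$, and choose $R'=CR\ge R$ so that $|z_1|\le R'$.

If $J\cup\{a\}$ is dependent, use $z_1$. In this case $a$ vanishes on $U_J$, so $a(z_1(p))=a(z')\le\theta_a$.

Otherwise let $z_2$ be the map for $(J\cup\{a\},I,R')$. Use $z_1(p)$ if it satisfies the bound $a$, and use $z_2(p)$ if it does not. In the second case, the segment from $z'$ to $z_1(p)$ contains a point $z''$ at which $a$ is tight. This point is admissible for $(J\cup\{a\},I)$, and $|z''|\le R'$. By convexity, $\tilde W(z'')\le\tilde W(z')+C\varepsilon\Gamma R$. Comparison of $z_2(p)$ with $z''$ now gives admissibility and (9), with a larger constant.

Finally take $J$ empty and $I$ the set of all bounds. The admissible points are then the feasible points, and $\tilde W=W_j$ on them. The depth of the induction depends only on $A$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

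The constants may be very large, and no efficient method of computing the tables is claimed.

## 9. DISTRIBUTIONS THAT ATTAIN THE INDEX

It must first be shown that every form in $H_j$ and $S_j$ can be produced by a distribution.

A *test tree* for period $j$ is a finite scenario tree with its root in period $j+1$ and its leaves in period $n$. Each node of period $i$ carries a cost vector and a set of *retained* rows from $G_i$. The *value* of the tree at $x=(x_1,\dots,x_j)$ is the least expected cost when the retained rows are required to be nonpositive and all other rows, including sign rows, are ignored.

**Lemma 6.** For each $a\in H_j$ there is a test tree whose value is $0$ for $a(x)\le0$ and $+\infty$ otherwise. For each $v\in S_j$ there is one whose value is $|v(x)|$ plus a linear function. In both cases every subtree has value zero at the origin.

**Proof.** Use backward induction. The given form $f$ comes from a circuit $\gamma$ of period $j+1$. At the root, retain the members of the circuit that lie in $G_{j+1}$. For each other member attach its test tree as a branch, the branches being equally likely. If there is no other member, continue to period $n$ with zero costs and no retained rows.

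By minimality of the circuit, as the root decision $u$ varies, the numbers $t_\ell=\ell(x,u)$ fill the hyperplane $\sum\gamma_\ell t_\ell=f(x)$. The only restrictions are $t_\ell\le0$ for those members of the circuit that are bounds.

If $f\in H_j$, give the root zero cost. The restrictions can be met exactly when $f(x)\le0$.

If $f\in S_j$, choose the root cost to cancel the linear terms in $u$ that come from the branches, and to contribute $-t_\ell$ for each bound. Apart from a linear function of $x$, the objective is then a positively weighted sum of all the $|t_\ell|$.

The circuit contains either a member of $S_{j+1}$ or two bounds with coefficients of opposite signs. Both signs of $f(x)$ can therefore be attained. The minimum is $\lambda f(x)^++\lambda'f(x)^-$ with $0<\lambda,\lambda'<\infty$. This is a positive multiple of $|f(x)|$ plus a linear function, and it remains only to rescale the costs. ∎

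A test tree is converted into data for problem 1 by *anchoring* it at a point $x^1$. At each node choose a reference decision, with coordinate $0$ where the sign row is retained and coordinate $1$ elsewhere. Set the fractile of each matrix row equal to the value of that row along the reference path starting from $x^1$, adding $1$ if the row is not retained.

In terms of deviations from the reference decisions, the resulting problem is the test problem with additional constraints, each having right-hand side $1$. Up to an additive constant, its value at $x$ is therefore at least the value of the test tree at $x-x^1$. Equality holds for $x$ in a neighborhood of $x^1$ whose radius depends only on the tree. Indeed, the test problem is a linear program, and when feasible it has an optimal solution of norm at most $C|x-x^1|$. The reference decisions are optimal at every node along the reference paths.

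### Theorem 3

Let $A$ be any matrix with $\kappa_j\ge1$, and let the $\bar\alpha_i$ be constant vectors with components in $(0,1]$. There exist a cube $B$ of parameters, a number $R$, and a family of regular distributions with uniformly bounded $b_i$ and $c_i$, for which the following hold.

(i) For each member of the family, problem 3 is the same at all histories. It has an optimal point with $|z|\le R$ for every $p\in B$.

(ii) No member of the family admits an optimal rule of order less than $\kappa_j$.

(iii) For each $\nu$ there is a number $\lambda_\nu>0$ such that, for every sufficiently small $\varepsilon$, some member of the family has this property: if choosing the best feasible value among $\nu$ tables gives mean loss at most $\varepsilon$ over $B$, then the tables have at least $\lambda_\nu\varepsilon^{-\kappa_j/2}$ cells in all.

**Proof.** Let $I$ attain $\kappa=\kappa_j$. Let $v_1,\dots,v_k$ be its movable forms, and write $v=(v_1,\dots,v_k)$.

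Put $\mathcal M=v(U_I)\subset\mathbb R^k$, and let $\Pi$ be the orthogonal projection onto $\mathcal M$. The points of $Z_I$ over $p$ are mapped by $v$ onto a set $t(p)+\mathcal M$ with $t(p)\perp\mathcal M$. The map $t$ is linear of rank $\kappa$. Number the forms so that $t_1,\dots,t_\kappa$ are independent.

Since every $v_i$ is movable, there is a $\mu\in\mathcal M$ with no zero coordinate. Put $\sigma_i=\operatorname{sign}\mu_i$ for $i\le\kappa$, and $\sigma_i=0$ otherwise. Define

$$f_i(\tau)=\tfrac12\tau^2+\eta\sigma_i\big(h\tau-h^2\sin(\tau/h)\big).$$

Here $0<\eta\le\frac12$ is a small constant depending on $A$, and the small number $h>0$ indexes the family. One has $f_i(0)=f_i'(0)=0$ and $\frac12\le f_i''\le\frac32$. All constants below are independent of $h$.

*The distribution.* Let $x^0$ have coordinate $0$ where the sign row belongs to $I$, and coordinate $1$ elsewhere. In periods $1,\dots,j$, set each fractile equal to the value of its row at $x^0$, adding $1$ unless the row belongs to $I$. This determines a point $z^0$.

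After period $j$, choose at random one of $k'$ equally likely forms: the $v_i$ and the members of $I\cap H_j$.

For a member of $I\cap H_j$, follow its test tree anchored at $x^0$. For $v_i$, draw $\tau$ uniformly from $[-\rho,\rho]$, where $\rho$ is a small constant. Follow the test tree of $v_i$ anchored at $x^0+\tau d_i$, where $d_i$ is a fixed vector with $v_i(d_i)=1$, and multiply its costs by $k'\rho f_i''(\tau)$.

These data can be realized in the chance-constrained model. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Let $\xi_j$ determine the form and $\tau$, and let each later $\xi_i$ determine the next branch. For $i>j$ take $c_i$ to be the negative of the node cost. For all $i$ put

$$b_i=q_i+\bar\alpha_i+(\xi_i-1)\mathbf 1.$$

Then $b_i$ reveals $\xi_i$, and its conditional fractile vector is $q_i$.

Let $F_i$ equal $f_i$ on $[-\rho,\rho]$ and continue along its tangents outside this interval. The function

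$$\theta\mapsto\tfrac12\int_{-\rho}^{\rho}|\theta-\tau|f_i''(\tau)\,d\tau$$

differs from $F_i$ by an affine function. By Lemma 6 and the anchoring construction, bounded constant vectors $c_1,\dots,c_j$ can therefore be chosen so that

$$W_j(x)-\sum_{i<j}c_i^Tx_i\ \ge\ \text{const}+\sum_iF_i(v_i(x-x^0))-\sum_{a\in I}a(x-x^0). \tag{10}$$

The left side is infinite unless $a(x-x^0)\le0$ for all $a\in I\cap H_j$. When these inequalities hold and $\rho$ is small enough, equality holds in (10) on a fixed neighborhood of $x^0$.

With the fractiles chosen above, every feasible $x$ satisfies $a(x-x^0)\le0$ for $a\in I$. Hence $x^0$ is optimal in the first $j$ periods. Together with the optimality of the reference decisions in the later periods, this proves regularity. The function $W_j$ does not depend on the history.

*The optimal decisions.* Move the origin to $z^0$. For each $p$, choose $z(p)\in Z_I$ over $p$ minimizing $\sum f_i(v_i(z))$. The vector $v(z(p))$ is unique and has norm at most $C|p|$, so the choice can be made with $|z(p)|\le C|p|$.

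Take for $B$ a small cube about the origin. For $p\in B$, the point $z(p)$ is feasible, equality holds there in (10), and $|v(z(p))|\le\rho/2$.

At $z(p)$ the derivative of $\sum F_i(v_i)$ vanishes on $U_I$. On vertical vectors it therefore equals $\sum_{a\in I}\pi_aa$, where $|\pi_a|\le C|p|\le1$ if $B$ is small. For any feasible $z$ over $p$, the first-order change in the right side of (10) is $\sum(\pi_a-1)a(z)$, which is nonnegative. The bound on $f_i''$ then gives

$$W_j(z)-W_j(z(p))\ge\tfrac14\sum_i\min\{|v_i(z)-v_i(z(p))|,\ \rho/2\}^2. \tag{11}$$

This proves (i).

*Curvature.* Write $v(z(p))=t(p)+h\zeta$ with $\zeta\in\mathcal M$, and put $\theta=t(p)/h$. The condition for a minimum is

$$\zeta=-\eta\,\Pi\big(\sigma_i[1-\cos(\theta_i+\zeta_i)]\big)_{i\le k}.$$

For small $\eta$, the implicit function theorem shows that $\zeta$ is a smooth function of $\theta$. Differentiating the equation shows that $\zeta$ and its first two derivatives are $O(\eta)$, uniformly in $\theta$. Since $\mu\in\mathcal M$,

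$$\chi(p):=\mu^Tv(z(p))=-\eta h\sum_{i\le\kappa}|\mu_i|\,[1-\cos(\theta_i+\zeta_i)].$$

Call a direction $d$ *normalized* if $\max_{i\le\kappa}|t_i(d)|=1$. Along such a direction,

$$\chi''=-\frac\eta h\Big[\sum_{i\le\kappa}|\mu_i|\cos\theta_i\;t_i(d)^2+O(\eta)\Big].$$

For each integer vector $l$, call the convex set

$$\{p\in B:|t_i(p)-2\pi hl_i|\le h,\ i\le\kappa\}$$

a *core*. On a core, $\cos\theta_i>\frac12$ for $i\le\kappa$. Fix $\eta$ so small that

$$\chi''\le-\frac1{Ch}\quad\text{in every core, along every normalized direction.} \tag{12}$$

For all small $h$, the cores occupy at least a fixed fraction $\beta>0$ of $B$.

*Proof of (ii).* By (11), every optimal rule satisfies $\mu^Tv(p,u(p))=\chi(p)$ on $B$. Suppose that the rule equals $Mp+\varphi(Lp)$ on a Borel piece, where $L$ has rank less than $\kappa$.

There is then a normalized direction $d$ with $Ld=0$. On each line parallel to $d$, the function $\chi$ agrees with an affine function at the points of the piece. By (12), there are at most two such points in each core. By Fubini's theorem, the piece meets the cores in a null set. Finitely many such pieces cannot cover $B$.

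*Proof of (iii).* Let $\delta>0$ be a small number depending on $\nu$, and take $h=C_1\sqrt\varepsilon/\delta$ with $C_1$ a large constant. Intersect all cells with $B$. Call a point of a cell of a table $T$ *good* if it lies in a core and

$$|\mu^Tv(p,T(p))-\chi(p)|\le\delta h.$$

If the mean loss is at most $\varepsilon$, then the loss is at most $4\varepsilon/\beta$ outside a fraction $\beta/4$ of $B$. By (11), for small $\varepsilon$ the good points of all cells together cover at least a fraction $3\beta/4$ of $B$.

Call a cell $Q$ *large* if it contains two points differing by $hd$ for some normalized $d$. Consider the chords of $Q$ parallel to $d$, with length measured in multiples of $d$. A chord of length $\lambda$ meets at most $C(1+\lambda/h)$ cores.

In each core, the good points on the chord have measure at most $C\sqrt\delta\,h$. To see this, note that a set of measure $\lambda'>0$ on a line contains three points at mutual distances at least $\lambda'/3$. The function $\mu^Tv(p,T(p))$ is affine on $Q$. The second divided difference of $\chi$ at three such good points is therefore at most $C\delta h/\lambda'^2$ in absolute value. By (12) it is at least $1/(Ch)$, which gives the bound.

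Thus the good part of a chord of length $\lambda$ has measure at most $C\sqrt\delta\,(h+\lambda)$.

Chord length is a nonnegative concave function on the projection of $Q$ along $d$, and it takes a value of at least $h$. The region under its graph contains a pyramid of height $h$ over the whole projection, so the mean chord length is at least $h/C$. Integration over the chords shows that the good part of $Q$ has volume at most $C\sqrt\delta\operatorname{vol}Q$.

The cells of each table are disjoint. Hence the good points of large cells cover at most a fraction $C\nu\sqrt\delta$ of $B$. Choose $\delta$ so that this fraction is at most $\beta/4$. The remaining cells must then cover a fraction $\beta/2$ of $B$.

On each remaining cell, the independent forms $t_1,\dots,t_\kappa$ vary by at most $h$. Its volume is therefore at most $Ch^\kappa$. There are consequently at least $h^{-\kappa}/C$ such cells, and (iii) follows from the choice of $h$. ∎

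**Corollary 2.** For any matrix $A$, the following are equivalent:

(i) $\kappa_j=0$;

(ii) for every regular distribution, period $j$ has a piecewise linear optimal rule at almost every history.

More generally, $\kappa_j$ is the least order that suffices for all regular distributions.

**Proof.** Combine Theorem 1 and Corollary 1 with Theorem 3(ii). ∎

**Corollary 3.** Suppose that $\kappa_j^+=\kappa_j$, as is the case when all later periods have complete recourse. Fix a bound on the number of tables that is at least the bound in Theorem 2. In the worst case over regular distributions, the number of cells needed for the guarantee of Theorem 2(ii) is of exact order $\varepsilon^{-\kappa_j/2}$ as $\varepsilon\to0$.

**Proof.** The upper bound is Theorem 2. For $\kappa_j\ge1$, the lower bound is Theorem 3(iii), since $\Gamma_j$ and $R$ are bounded over that family. Other values of $R$ are obtained by rescaling the fractiles. For $\kappa_j=0$, the lower bound is trivial. ∎

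Two questions are left open. The exact exponent is not determined when $\kappa_j^+>\kappa_j$. Nor is it shown that a single table can attain the bound of Theorem 2.

## 10. EXAMPLES

### Example 1

In the simplified heating-oil problem of [1], the later constraints involve the earlier decisions only through cumulative production. Thus $r_j\le1$, and (5) gives $\kappa_j=0$ in every period. This remains true if storage limits on cumulative production are added. Corollary 1 recovers the familiar piecewise linear rules for every regular distribution.

If two stocks are carried forward instead of one, then $r_j\le2$ and $\kappa_j^+\le1$. On each piece the optimal rule is then nonlinear in at most one quantity, and $O(\varepsilon^{-1/2})$ cells suffice in Theorem 2. This exponent does not depend on the number of periods, activities, or constraints.

### Example 2

In problem 2, each circuit of the third period consists of one demand row and the sign row of the corresponding $w_k$. Their coefficients have opposite signs. Hence $H_2=\emptyset$, and $S_2$ consists, up to scale, of the forms $s_k+u_k$.

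Let an independent set $I$ omit the sign rows of exactly $l$ shipments. If the supply row is not in $I$, the movable forms have rank $l$ on both $Z_I$ and $U_I$. If the supply row is in $I$ and $l=1$, no form is movable. If the supply row is in $I$ and $l\ge2$, the two ranks are $l$ and $l-1$.

Therefore $\kappa_2=1$ for every $r\ge2$. The worst-case number of cells is of exact order $\varepsilon^{-1/2}$.

### Example 3

Replace the shipments in problem 2 by a single decision $u$ that benefits every depot equally. The supply row becomes $u\le q$, and the demand rows become $-(s_k+u+w_k)\le q'_k$.

Again $H_2=\emptyset$, but now $S_2$ consists of the forms $s_k+u$. For empty $I$, these have rank $r$ on $Z_I$ and rank $1$ on $U_I$. Thus $\kappa_2=r-1$, and the upper bound in (5) is attained. The worst-case number of cells is of exact order $\varepsilon^{-(r-1)/2}$.

Examples 2 and 3 both carry $r$ stocks into the last period. Their different indices show that the number of stocks alone does not determine the nonlinearity of the optimal rule.
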